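# Gaussian Support Vector Machines Do Not Overfit Benignly in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier overfits benignly if it fits its noisy training labels and its risk still tends to the Bayes risk. In fixed dimension, kernel interpolation is known to be inconsistent for regression in several settings, but those results do not control the sign of the fit. We settle the classification question for the Gaussian support vector machine without intercept. Suppose the inputs have a bounded density with bounded support, the Bayes risk is positive, and the two classes are almost surely not tied. Then the excess risk of the hard-margin machine stays bounded away from zero, in every fixed dimension and for every sequence of bandwidths. The conclusion also holds when the bandwidth is selected from exponentially many candidates, and for soft-margin machines that nearly interpolate.

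*Keywords:* Support vector machine, Benign overfitting, Variation diminishing, Statistical learning theory

## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. With a Gaussian kernel and suitable regularization, the support vector machine (SVM; Cortes and Vapnik, 1995) is consistent. The same kernel can also separate every training sample, however noisy. Belkin et al. (2018) observed that kernel classifiers with zero training error often predict well. This raises a basic question: can the hard-margin Gaussian SVM be made consistent by tuning its bandwidth alone?

The corresponding question for regression has been studied extensively. Rakhlin and Zhai (2019) proved that Laplace kernel interpolation is inconsistent in fixed odd dimension for every bandwidth. Buchholz (2022) and Haas et al. (2023) treated Sobolev kernels. For the Gaussian kernel, Beaglehole et al. (2023) proved inconsistency in a periodic fixed-design setting. Medvedev et al. (2024) considered random designs and varying bandwidths under an unproved universality ansatz.

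These results concern squared error, and they do not decide the classification question. A function can be far from the regression function and still have the correct sign outside tiny neighborhoods of the noisy observations. Indeed, overfitting can be benign for classification when it is harmful for regression (Muthukumar et al., 2021). Fixed dimension is not an obstacle in itself, since some interpolating rules are consistent there (Devroye et al., 1998; Haas et al., 2023). Lower bounds for classification are known for univariate ReLU networks (Kornowski et al., 2023) and for Nadaraya–Watson interpolators (Barzilai et al., 2025). To our knowledge, the question has remained open for the Gaussian SVM.

We show that the answer is negative. The result holds for random designs, in every fixed dimension, and with no smoothness assumption on the class probabilities. It covers all bandwidths, from the nearest-neighbor regime to the flat limit.

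The main tool is related to the variation-diminishing property of the Gaussian kernel (Karlin, 1968). On the line, a Gaussian expansion has no more sign changes than its sequence of coefficients. We prove a statistical version for the SVM in $\mathbb R^d$: if the signs of its coefficients nearly follow a fixed pattern, then an SVM with a wide kernel cannot fit noise.

Section 2 fixes notation, and Section 3 describes the approach. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Background and notations

Let $p_1,p_{-1}$ be the functions with $P(X\in A,Y=y)=\int_A p_y$, and let $\eta=p_1/(p_1+p_{-1})$. The Bayes rule is $f^*=\operatorname{sign}(p_1-p_{-1})$, and its risk is $R^*=\int\min(p_1,p_{-1})$. The *noisy region* is $\mathcal N=\{\min(p_1,p_{-1})>0\}$. For a function $f$ and a margin $t\in(0,1]$, put
$$R(f)=P(Y\ne\operatorname{sign}f(X)),\qquad \hat R_t(f)=\frac1n\#\{i:Y_if(X_i)<t\}.$$

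Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $K_\gamma(x,x')=\exp(-|x-x'|^2/2\gamma^2)$. The SVM with bandwidth $\gamma>0$ and cost $\lambda\in(0,\infty]$ is
$$\hat f=\arg\min_f\ \frac12\|f\|^2+\lambda\sum_{i=1}^n\big(1-Y_if(X_i)\big)_+ .$$
The case $\lambda=\infty$ is the hard-margin SVM, for which $\hat R_1(\hat f)=0$.

For distinct inputs, $\hat f=\sum_i\alpha_iY_iK_\gamma(\cdot,X_i)$ with unique coefficients. They are characterized by
$$0\le\alpha_i\le\lambda,\qquad \alpha_i>0\Rightarrow Y_i\hat f(X_i)\le1,\qquad \alpha_i<\lambda\Rightarrow Y_i\hat f(X_i)\ge1. \tag{1}$$
Observations with $\alpha_i>0$ are the *support vectors*.

## 3 Support vectors and ambiguity

When $\gamma$ is at most a constant times the typical spacing $n^{-1/d}$, we show directly that fitted noisy observations are surrounded by errors. The difficulty lies with wider kernels. There $\hat f$ may be very large, so a margin of one need not extend over any appreciable neighborhood.

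Suppose that such an SVM overfits benignly. In the noisy region, the event $f^*(X)\hat f(X)<1$ requires either a wrong sign or membership in the *ambiguity region* $\{|\hat f|<1\}$. Wang and Qiao (2018) use this split into errors and ambiguity for set-valued classification. We reach a contradiction in three steps.

1. Ambiguity near a fitted noisy observation typically forces errors around it. Hence both errors and ambiguity are rare in $\mathcal N$.
2. It follows that few support vectors in $\mathcal N$ carry the Bayes label. The signs of the nonzero coefficients therefore nearly follow $-f^*$ on $\mathcal N$ and $f^*$ elsewhere.
3. An SVM whose coefficients have such a simple sign pattern cannot fit noisy labels.

## 4 Theoretical Properties

Section 4.1 gives the main theorem, and Section 4.2 states the results from which it follows.

### 4.1 Inconsistency

**Assumption 1.** $X$ has a bounded density with bounded support.

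**Assumption 2.** $R^*>0$ and $P(\eta(X)=1/2)=0$.

Some restriction on ties is needed, because every classifier is optimal when $\eta\equiv1/2$.

**Theorem 1.** *Under Assumptions 1 and 2, for all $t,\zeta\in(0,1]$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\Gamma_n$ be a nonrandom set of at most $e^{cn}$ pairs $(\gamma,\lambda)$. With probability at least $1-\zeta$, every SVM with parameters in $\Gamma_n$ satisfies*
$$\hat R_t(\hat f)+R(\hat f)-R^*\ge c. \tag{2}$$
*In particular, the hard-margin SVM satisfies*
$$\liminf_{n\to\infty}\ \inf_{\gamma>0}\ \mathbb E\,R(\hat f)>R^*.$$

The choice within $\Gamma_n$ may use both the data and $P$. Since $\hat R_{1/2}$ is at most twice the average hinge loss, the theorem also rules out consistency when the training hinge loss tends to zero.

### 4.2 Finite-sample properties

The first result bounds the number of support vectors of a given type. Results of this kind are known for stopping sets (Zuyev, 1999) and compression schemes (Campi and Garatti, 2023). We include a short proof of the form we need.

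**Theorem 2.** *Suppose Assumption 1 holds. Fix $(\gamma,\lambda)$, a measurable set $\mathcal D$, and $u>0$. With probability at least $1-e\sqrt n\,e^{-u}$,*
$$\#\{i:\alpha_i>0,\ (X_i,Y_i)\in\mathcal D\}\le 2nP\big((X,Y)\in\mathcal D,\ Y\hat f(X)<1\big)+u.$$

In the next three theorems, $t,\zeta\in(0,1]$ are fixed. Each conclusion holds for all large $n$, with probability at least $1-\zeta$, simultaneously for all $(\gamma,\lambda)$. Theorem 3 is the variation-diminishing property.

**Theorem 3.** *Under Assumption 1, for every $\varepsilon>0$ there is $\delta>0$ such that the following holds. For every polynomial $q$ there is $T_0$ for which the conditions*
$$n^{1/d}\gamma\ge T_0,\qquad \#\{i:\alpha_i>0,\ Y_iq(X_i)<1\}\le\delta n$$
*imply $\hat R_t(\hat f)\ge R^*-\varepsilon$.*

It is essential that $\delta$ does not depend on $q$. The next theorem controls ambiguity.

**Theorem 4.** *Under Assumptions 1 and 2, for every $\delta>0$ there are $T_0$ and $c>0$ such that, if $n^{1/d}\gamma\ge T_0$ and (2) fails, then*
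$$P\big(X\in\mathcal N,\ f^*(X)\hat f(X)<1\big)\le\delta.$$

The last theorem handles narrow kernels.

**Theorem 5.** *Under Assumptions 1 and 2, for every $T_0$ there is $c>0$ such that (2) holds whenever $n^{1/d}\gamma\le T_0$.*

## 5 Conclusion and future works

We have shown that, in fixed dimension, tuning the bandwidth cannot replace regularization for the Gaussian SVM. The constant in Theorem 1 depends on $P$, and we have not estimated its decay with $d$.

The theorem concerns the SVM without intercept. With a free intercept the statement must change: as $\gamma\to0$ on a fixed sample, the hard-margin fit tends to the average label away from the data, which suffices when the Bayes rule is constant. We also leave open whether $\Gamma_n$ can be the whole parameter range, and whether consistency fails as soon as the training error is any fixed amount below $R^*$.

---

# Supplementary Material

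## Proof

### Preliminaries

After a fixed rescaling, the support of $X$ has diameter at most one and the density is at most $B$. We then work in units of the typical spacing:
$$k=n^{1/d},\quad x_i=kX_i,\quad y_i=Y_i,\quad T=k\gamma,\quad K(x)=e^{-|x|^2/2T^2},\quad f(x)=\hat f(x/k).$$
Each $x_i$ has density at most $B/n$. We write $|A|$ for volume and $B(x,r)$ for a ball. Unless stated otherwise, $C$ denotes constants depending only on $P$. All polynomials have real coefficients.

We use four classical facts.

**(F1)** (Brudnyi and Ganzburg, 1973.) Let $V$ be a convex body, $\deg\psi\le D$ and $0<\theta<1$. The set $\{x\in V:|\psi(x)|<(\theta/4d)^D\sup_V|\psi|\}$ has volume at most $\theta|V|$.

**(F2)** (Bernstein–Walsh inequality.) Suppose $\deg\psi\le D$ and $|\psi|\le1$ on a real ball of radius $r$, or cube of side $r$, containing the origin. Then $|\psi(z)|\le(C(1+|z|/r))^D$ on $\mathbb C^d$.

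**(F3)** (Borwein and Erdélyi, 1995, Section 5.6.) For a nonzero univariate polynomial of degree at most $D$, the set $\{x\in\mathbb R:|\psi'(x)/\psi(x)|>u\}$ has length at most $CD/u$.

**(F4)** (Steinwart et al., 2006.) For a polynomial $\psi$,
$$\|\psi K\|^2=(\pi T^2)^{-d}\int_{\mathbb C^d}|\psi(z)|^2e^{-|z|^2/T^2}dz.$$
Every function $g$ in the Hilbert space is entire and satisfies $|g(z)|\le\|g\|e^{|\operatorname{Im}z|^2/T^2}$.

We first construct polynomials that isolate one input from an arbitrary set of other inputs.

**Lemma 1.** *There are random variables $b_i\ge1$, determined by the inputs, each of whose moments is bounded uniformly in $i$ and $n$, such that:*

*(a) $|x_l-x_i|\ge e^{-b_i}$ for $l\ne i$, and $B(x_i,r)$ contains at most $b_i+Cr^d$ inputs.*

*(b) Let $E\subset B(x_i,r)$ be a set of inputs other than $x_i$, and let $\ell>0$ satisfy $\ell^2\ge r(\#E)^{1/d}$. There is a polynomial $\phi$ with $\phi(x_i)=1$, $\phi=0$ on $E$, and*
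$$\log|\phi(x_i+z)|\le b_i\log(2+|z|)+C\ell\log(1+|z|/\ell),\qquad z\in\mathbb C^d.$$
*In particular, $\deg\phi\le b_i+C\ell$.*

*Proof.* Condition on $x_i$ and move it to the origin. Put
$$V_j=B(0,2^j),\qquad N_j=\max(B|V_j|,2^{jd}),\qquad h(j,s)=2^{j/2}s^{1/(2d)}.$$
Call $j\ge1$ *good* if two conditions hold. First, $V_j$ contains at most $8N_j$ other inputs. Second, every set of $s\ge1$ of them has a subset of size at least $s/4$ on which arbitrary values in $[-1,1]$ can be interpolated by a polynomial of degree at most $Ch(j,s)$, bounded by $e^{Ch(j,s)}$ on $V_j$.

*Step 1: large scales are good.* The first condition fails with probability at most $e^{-N_j}$.

Fix $s\le8N_j$ and indices $l_1<\dots<l_s$. Let $D=d\lceil s^{1/d}\rceil$ and $\theta=\exp(-C_0(N_j/s)^{1/(2d)})$. By counting dimensions, choose polynomials $\psi_a$ of degree at most $D$ with $\sup_{V_j}|\psi_a|=1$, where $\psi_a$ depends only on $x_{l_1},\dots,x_{l_{a-1}}$ and vanishes at those points.

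Call $a$ *bad* if $|\psi_a(x_{l_a})|<e^{-H}:=(\theta/4d)^D$. By (F1) and a union bound, the probability that some such tuple lies in $V_j$ and has at least $s/2$ bad positions is at most
$$\binom ns2^s(N_j/n)^s\theta^{s/2}\le\big(2e\sqrt\theta\,N_j/s\big)^s\le\exp(-N_j^{1/(2d)}),$$
provided $C_0$ is large.

Otherwise, the $g\ge s/2$ positions that are not bad give a triangular matrix $(\psi_a(x_{l_{a'}}))$. Its entries are bounded by one, and its determinant has modulus at least $e^{-Hg}$. Let $\Delta_m$ be the largest modulus of an $m\times m$ minor, with $\Delta_0=1$. Since $\Delta_m\le g^m$, some $m>g/2$ satisfies
$$\Delta_m/\Delta_{m-1}\ge(e^{-H}/g)^2.$$
By Cramer's rule, a submatrix attaining $\Delta_m$ has an inverse with entries bounded by $g^2e^{2H}$. This gives interpolation on $m\ge s/4$ points with supremum at most $g^4e^{2H}$.

Each of $D$, $H$ and $\log s$ is at most $Ch(j,s)$. Hence $j$ fails to be good with probability at most $9N_j\exp(-2^{j/2})$.

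*Step 2: one annulus.* Let $j$ be good, and let $S\subset V_j\setminus V_{j-1}$ consist of $s$ inputs. Let $S'$ be the subset supplied by the definition. The polynomial $v(x)=4^{-j}\,x\cdot x$ takes values in $(1/4,1]$ on $S$.

Take $m=\lceil C'h(j,s)\rceil$, and let $\psi$ interpolate $(1-v)^m/v$ on $S'$. These values are at most $4(3/4)^m$. For large $C'$, (F2) therefore gives $|\psi(z)|\le(1+|z|^2/4^j)^m$. The polynomial $(1-v)^m-v\psi$ equals one at the origin, vanishes on $S'$, and has modulus at most $(1+|z|^2/4^j)^{m+1}$.

Repeat on $S\setminus S'$ and multiply. The sizes decrease geometrically. The product thus vanishes on $S$, equals one at the origin, and has modulus at most $(1+|z|^2/4^j)^{Ch(j,s)}$.

*Step 3: all scales.* Let $J\ge0$ be the least integer such that all $j>J$ are good. Let $\sigma=\min(1,\min_{l\ne i}|x_l|)$, and set
$$b_i=C2^{Jd}\big(1+\log(1/\sigma)\big).$$
Step 1 and the bound $\Pr(\sigma<u)\le Cu^d$ control all moments of $b_i$. Part (a) follows from the definitions.

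For each $x_l\in E\cap V_J$, use the factor $1-x\cdot x/|x_l|^2$. There are at most $8N_{J+1}$ such factors, and they contribute at most $b_i\log(2+|z|)$ to the logarithm.

The remaining annuli contribute at most $\sum_jh_j\log(1+|z|^2/4^j)$, where $h_j\le C2^j$ and $\sum_jh_j\le C\ell$. This is bounded by
$$C\sum_{2^j\le\ell}2^j\log(1+|z|^2/4^j)+C\ell\log(1+|z|^2/\ell^2)\le C\ell\log(1+|z|/\ell).\qquad\square$$

Apply Lemma 1 with $E$ equal to all other inputs and $\ell=k$, and put $\Phi_i=\phi\,K(\cdot-x_i)$. Then $\Phi_i(x_l)=\mathbb 1\{l=i\}$. By (F4),
$$\log\|\Phi_i\|\le C+\sup_{u\ge0}\big[b_i\log(2+u)+Ck\log(1+u/k)-u^2/4T^2\big]\le C(b_i^2+T^2). \tag{3}$$

There is a better bound when $T^2>k$ and $\max_ib_i\le\sqrt k$. In the supremum, use $2+u\le2k(1+u/k)$ and $\log(1+u/k)\le\log(T/\sqrt k)+u/(T\sqrt k)$. Since $\sum_iy_i\Phi_i$ has zero hinge loss, we obtain
$$\log\|f\|\le\log\sum_i\|\Phi_i\|\le Ck\log(eT^2/k). \tag{4}$$

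For smaller $T$ we need local bounds. These come from a weighted energy estimate of Agmon type.

**Lemma 2.** *Let $a\ge2$, $s=a^{-2}$, $\omega(x)=e^{-s|x|^2/T^2}$ and $\chi=\omega^{1/(2+2s)}$. Every finitely supported signed measure $\mu$ satisfies*
$$\|K*(\chi\mu)\|^2\le2\int\omega\,(K*\mu)\,d\mu+Ce^{-a/5}\Big(\int\omega^{1/8}d|\mu|\Big)^2.$$

*Proof.* By scaling, take $T=1$. Define
$$F(p,\xi)=\int e^{-|x-p|^2/2+i\xi\cdot x}d\mu(x),\qquad d\nu=\pi^{-d}e^{-s|p|^2-(1-s)|\xi|^2}|F(p,\xi)|^2dp\,d\xi.$$
Expand $|F|^2$ and evaluate the Gaussian integrals, first in $\xi$ and then in $p$. This gives
$$\int e^{2is\,p\cdot\xi}d\nu=\iint\omega(x)K(x-x')\,d\mu(x)d\mu(x'),$$
$$\int d\nu=(1-s^2)^{-d/2}\iint\chi(x)\chi(x')e^{-|x-x'|^2/(2-2s^2)}d\mu(x)d\mu(x').$$
The Fourier transform of $(1-s^2)^{-d/2}e^{-|x|^2/(2-2s^2)}$ dominates that of $K$. Hence $\int d\nu\ge\|K*(\chi\mu)\|^2$.

Let $U=\{2s|p||\xi|>1\}$. Then $1\le2\cos(2s\,p\cdot\xi)+3\cdot\mathbb 1_U$, so it remains to bound $\nu(U)$. On $U$ we have $s|p|^2+|\xi|^2\ge a$. Everywhere, $e^{-s|p|^2/4}|F|\le\int\omega^{1/8}d|\mu|$. Therefore
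$$\nu(U)\le Ca^de^{-a/4}\Big(\int\omega^{1/8}d|\mu|\Big)^2.\qquad\square$$

Put $d'=40(d+1)$ and
$$W(z)=\sum_ib_i^{d'}(1+|x_i-z|)^{-d-1}.$$
For every function $g\ge0$,
$$b_i^{d'}\le W(z)(1+|x_i-z|)^{d+1},\qquad\sum_ig(|x_i-z|)\le W(z)\sup_{s\ge0}(1+s)^{d+1}g(s). \tag{5}$$

**Lemma 3.** *For all $T$, $\lambda$, $z$ and $i$,*
$$\log\alpha_i\le C\big(1+T^2+W(z)\big)+|x_i-z|^{1/4}.$$

*Proof.* Let $i_0$ maximize $\log\alpha_i-|x_i-z|^{1/4}$. Put $u=\log\alpha_{i_0}$ and $s_i=|x_i-x_{i_0}|$. Suppose, for a large constant $C_0$, that
$$u>C_0(1+T^2+W(z))+|x_{i_0}-z|^{1/4}.$$
By maximality, $\alpha_i\le\exp(u+s_i^{1/4})$. Also $W(x_{i_0})\le u(1+u^4)^{d+1}$, so (5) gives
$$b_i^2\le Cu^{1/4}(1+s_i)^{1/20}\le C(\sqrt u+s_i^{1/4}).$$

Apply Lemma 2, centered at $x_{i_0}$, with $a=20u$ and $\mu=\sum_i\alpha_iy_i\delta_{x_i}$. Since $T^2\le u$, we have $\omega(x_i)\le\exp(-s_i^2/400u^3)$. Use (5), treating $s\le u^2$ and $s>u^2$ separately. For any fixed $C'$ and large $u$, this gives
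$$\sum_ie^{C's_i^{1/4}}\omega(x_i)^{1/8}\le e^{C\sqrt u}.$$
Thus the last term in Lemma 2 is at most $Ce^{-4u+2u+C\sqrt u}\le1$. By (3) and $\chi\le\omega^{1/8}$, we also have
$$1\le S:=\sum_i\chi(x_i)\|\Phi_i\|\le e^{CT^2+C\sqrt u}.$$

Let $N=\|K*(\chi\mu)\|$. Pairing with $\Phi_i$ gives $\chi(x_i)\alpha_i\le N\|\Phi_i\|$. By (1) and $\omega\le\chi^2$,
$$\int\omega f\,d\mu\le\sum_i\chi(x_i)^2\alpha_i\le NS.$$
Lemma 2 now gives $N^2\le2NS+1$, so $N\le3S$. Hence $e^u\le N\|\Phi_{i_0}\|\le3S^2$. It follows that $u\le CT^2+C\sqrt u$, which is impossible for large $C_0$. $\square$

By Markov's inequality, the event $\Omega=\{\sum_ib_i^{d'+1}\le C_\zeta n\}$ has probability at least $1-\zeta/2$. Here $C_\zeta$ denotes constants that may also depend on $\zeta$. On $\Omega$, for large $n$, Lemma 1(a) and the definition of $W$ give
$$\int W\le C_\zeta n,\qquad\sum_iW(x_i)\le C_\zeta n,\qquad\max_ib_i\le\sqrt k. \tag{6}$$

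For $T\ge1$, let $L$ be the largest power of two not exceeding $\min(T^2,k)$, and let $\tau=L/T^2\le1$. We can make $L$ as large as needed by taking $T$ and $n$ large.

Tile space by cubes of side $L$, and keep those that meet the rescaled support. Their total volume is at most $Cn$. Call such a cube $Q$ *regular* if it contains a point $z_Q$ with $W(z_Q)\le L$. By (6), the irregular cubes have total volume at most $C_\zeta n/L$.

**Lemma 4.** *There are constants $A,M$, depending only on $P$, such that on $\Omega$, for large $n$, every regular cube $Q$ has the following properties.*

*(a) On the concentric cube $3Q$, the function $f$ is within $e^{-L}$ of a polynomial of degree at most $AL$.*

*(b) On $Q$, the terms of $f$ with $|x_i-z_Q|>ML$ have total modulus at most $e^{-L}$.*

*Proof.* We first prove (b), together with the bound
$$|f(z_Q+w)|\le(e/\tau)^{CL}\qquad\text{for }w\in\mathbb C^d,\ |w|\le8\sqrt d\,L/\sqrt\tau. \tag{7}$$

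If $T^2>k$, then $k<2L$. The sum in (b) is empty for $M\ge2+\sqrt d$, and (7) follows from (4) and (F4).

If $T^2\le k$, then $L\le T^2<2L$. Put $s_i=|x_i-z_Q|$. By Lemma 3, for $w$ as in (7),
$$\alpha_i|K(z_Q+w-x_i)|\le\exp(CL+s_i^{1/4}-s_i^2/8L).$$
By (5), $\sum_i\exp(s_i^{1/4}-s_i^2/16L)\le e^{CL}$. This proves (7). It also bounds the sum in (b) by $e^{CL-M^2L/16}$, which suffices for large $M$.

Finally, $3Q\subset B(z_Q,2\sqrt dL)$. By (7) and Cauchy's estimate on complex lines, the Taylor polynomial of degree $AL$ has error at most $(e/\tau)^{CL}(\sqrt\tau/4)^{AL}$ there. A large integer $A$ gives (a). $\square$

### Proof of Theorem 2

For a finite labeled set $S$ with distinct inputs, let $f_S$ be its SVM and $\sigma(S)$ its set of support vectors. Let $V_S=\{(x,y):yf_S(x)<1\}$. By (1), for $J\subset S$,
$$\sigma(S)=J\iff\sigma(J)=J\ \text{ and }\ (S\setminus J)\cap V_J=\emptyset.$$
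In that case $f_S=f_J$.

Let $\Pi$ be a Poisson process with finite intensity $\mu\ll P$. The multivariate Mecke formula gives, for $g\ge0$,
$$\mathbb E\,g(\sigma(\Pi))=\sum_{j\ge0}\frac1{j!}\int\mathbb 1\{\sigma(J)=J\}\,g(J)\,e^{-\mu(V_J)}\,d\mu^j(J).$$
Apply this with $g=1$ and $d\mu=n(1+(e-1)\mathbb 1_{\mathcal D})\,dP$. Reading the resulting identity under the intensity $nP$ gives
$$\mathbb E\exp\big\{\#(\sigma(\Pi)\cap\mathcal D)-(e-1)nP(V_\Pi\cap\mathcal D)\big\}=1.$$
By Markov's inequality, the asserted bound fails for $\Pi$ with probability at most $e^{-u}$. Now condition on $\#\Pi=n$, an event of probability at least $1/(e\sqrt n)$. $\square$

### Proof of Theorem 3

We work on $\Omega$. Call $i$ *exceptional* if $\alpha_i>0$ and $y_iq(X_i)<1$.

We choose small constants $\theta,\sigma,\rho,\delta'$, in this order, depending only on $P$ and $\varepsilon$. The constants $\sigma$ and $\rho$ are powers of $1/2$. Set
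$$r=\rho L,\qquad D=\sigma r,\qquad\delta=\theta\delta'.$$
Only the required lower bound on $L$ will depend on $q$. Divide each cube of side $L$ into *cells* of side $r$.

*Step 1: uniform convergence on cells.* For each cell $Q'$, consider the sets $\{(x,y):x\in Q',\ \psi(x)\ge0,\ y=y_0\}$ with $\deg\psi\le D$ and $y_0=\pm1$. Let $Z_{Q'}$ be the supremum, over these sets, of the absolute difference between the sample count and its mean.

For each $y_0$, the class has VC dimension at most $(D+1)^d$. The VC maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives
$$\mathbb EZ_{Q'}\le C\sqrt{(D+1)^dBr^d}.$$
Hence $\mathbb E\sum_{Q'}Z_{Q'}\le C\sigma^{d/2}n\le\theta n$ for small $\sigma$.

Changing one observation changes the sum by at most two. By McDiarmid's inequality, with probability tending to one,
$$\sum_{Q'}Z_{Q'}\le2\theta n \tag{8}$$
for all of the $O(\log n)$ possible values of $L$ with $D\ge1$.

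*Step 2: the coefficients cannot cancel.* For a regular cube $Q$, let $I=\{i:|x_i-z_Q|\le ML\}$. Discard $Q$ if $I$ contains more than $\delta'L^d$ exceptional indices. Each index is counted for at most $C$ cubes, so the discarded volume is at most $C\theta n$.

Fix a remaining cube. By (5), for large $L$ we have $\#I\le L^C$ and $b_i\le\sqrt L$ for $i\in I$.

Let $(\beta_i)$ be any probability vector supported on $\{i\in I:\alpha_i>0\}$. For a multi-index $a$, put
$$\bar x=\sum_i\beta_ix_i,\qquad m_a=\sum_i\beta_iy_i\Big(\frac{x_i-\bar x}L\Big)^a,\qquad m=\max_{|a|\le D/2}|m_a|.$$
We claim that
$$m\ge e^{-D/2}. \tag{9}$$
The proof uses squared polynomials, as in the recovery of nonnegative measures (de Castro and Gamboa, 2012).

For $i\in I$, let $\phi_i$ be the polynomial of Lemma 1 that equals one at $x_i$ and vanishes at all other exceptional inputs in $I$. We may take $\ell=(2M)^{1/2}(\delta')^{1/(2d)}L$. If $\delta'$ is small and $L$ is large, then $\deg\phi_i\le D/8$. Moreover, $|\phi_i|\le e^{D/8}$ on the complex ball of radius $(2M+\sqrt d)L$ about $x_i$. This ball contains all inputs in $I$ and the polydisc $\mathcal P$ of radius $L$ about $\bar x$.

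By Cauchy's estimate, every polynomial $\Psi$ of degree at most $D/2$ satisfies
$$\Big|\sum_l\beta_ly_l\Psi(x_l)\Big|\le(1+D)^d\,m\,\sup_{\mathcal P}|\Psi|.$$

If $i$ is not exceptional, take $\Psi(x)=q(x/k)\phi_i(x)^2$. Every term on the left is nonnegative, and the $i$th term is at least $\beta_i$. Since $L\le k$, the function $q(x/k)$ is bounded on $\mathcal P$ by a constant $C_q$. Hence
$$\beta_i\le C_q(1+D)^de^{D/4}m.$$

If $i$ is exceptional, take $\Psi=\phi_i$. This gives
$$\beta_i\le e^{D/8}\Big((1+D)^dm+\sum_{l\text{ not exceptional}}\beta_l\Big).$$
Summing over $I$ yields $1\le(1+C_q)L^Ce^{3D/8}m$. This proves (9) for large $L$.

*Step 3: on most cells, the sign is that of a low-degree polynomial.* Let $g=\sum_{i\in I}\alpha_iy_iK(\cdot-x_i)$. Call a cell $Q'\subset Q$ *simple* if there are a polynomial $\psi$ of degree at most $D$ and a number $v>0$ such that
$$|Q'\cap\{|\psi|<v\}|\le\theta r^d,\qquad g\psi\ge0\ \text{ on }Q'\cap\{|\psi|\ge v\}. \tag{10}$$
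We show that all but a fraction $\theta$ of the cells of $Q$ are simple. This is immediate if $g\equiv0$, so assume otherwise.

By (F2), there is $C_1\ge1$ such that a polynomial of degree at most $D$, bounded by one on a cell, is bounded by $C_1^D$ on every polydisc of radius $r$ centered in that cell. Put
$$\Lambda=4de^2C_1/\theta,\qquad s=\Lambda\sqrt d\,r/\sqrt\tau.$$
Consider the convex function
$$h(x)=\log\sum_{i\in I}\alpha_i\exp\big((x\cdot x_i-|x_i|^2/2)/T^2\big),$$
and the sum of its second differences along the coordinate vectors,
$$\Delta(x)=\sum_{l=1}^d\big[h(x+\sqrt d\,se_l)+h(x-\sqrt d\,se_l)-2h(x)\big].$$

Each $\partial_lh$ ranges over an interval of length at most $2ML/T^2$. So the $l$th summand, which is nonnegative, has integral at most $ds^2\cdot2ML/T^2$ along any line parallel to $e_l$. The average of $\Delta$ over $Q$ is therefore at most
$$2Md^2s^2/T^2=2Md^3\Lambda^2\rho r\le\theta D,$$
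where the last inequality fixes $\rho$. Consequently, all but a fraction $\theta$ of the cells contain a point $x^*$ with $\Delta(x^*)\le D$.

Fix such a cell $Q'$ and point $x^*$. Let $\beta_i$ be the probability vector proportional to $\alpha_iK(x^*-x_i)$ on $I$, so that $\nabla h(x^*)=\bar x/T^2$. Define
$$G(w)=\sum_i\beta_iy_i\,e^{w\cdot(x_i-\bar x)/T^2}=\sum_a\frac{m_a\tau^{|a|}}{a!}w^a.$$
For real $w$, $G(w)$ has the sign of $g(x^*+w)$.

The function $H(w)=h(x^*+w)-h(x^*)-w\cdot\nabla h(x^*)$ is nonnegative and convex. It is at most $\Delta(x^*)$ at the points $\pm\sqrt d\,se_l$, whose convex hull contains $B(0,s)$. Hence
$$|G(w)|\le e^{H(\operatorname{Re}w)}\le e^D\qquad\text{for complex }|w|\le s.$$

Let $\psi(x^*+w)$ be the Taylor polynomial of $G$ of degree $D$. We have $r^{|a|}\ge a!$ for $|a|\le D$. So (9) and Cauchy's estimate give
$$\sup_{Q'}|\psi|\ge C_1^{-D}(\tau/e)^{D/2}.$$
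On $Q'$ we have $|w|\le\sqrt d\,r$, so the Taylor error is at most
$$e^D(\sqrt\tau/\Lambda)^D=(\theta/4d)^DC_1^{-D}e^{-D}\tau^{D/2}<v:=(\theta/4d)^D\sup_{Q'}|\psi|.$$
Together with (F1), this proves (10).

*Step 4: counting training errors.* Let $\mathcal A$ be the union, over the simple cells, of the sets $\{(x,y):x\in Q',\ y\psi(x)\le-v\}$.

For large $L$, the irregular cubes, the discarded cubes, the cells that are not simple, and the sets $Q'\cap\{|\psi|<v\}$ have total volume at most $C\theta n$. At every other point $x$ of the support, one of the two labels satisfies $(x,y)\in\mathcal A$. Thus $\mathcal A$ has probability at least $R^*-C\theta$. By (8), it contains at least $(R^*-C\theta)n$ observations.

Each of them has $y_ig(x_i)\le0$. By Lemma 4(b), $y_if(x_i)\le e^{-L}<t$. Choosing $\theta\le\varepsilon/C$ completes the proof. $\square$

### Proof of Theorem 4

We need a polynomial version of an estimate of Donnelly and Fefferman (1988).

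**Lemma 5.** *For $A,M_0,\theta>0$ there is $C_2$, independent of $L$, with the following property. If $\deg\psi\le AL$ and $Q$ is a cube of side $L$, then*
$$\sup_{x'\in x+[-M_0,M_0]^d}|\nabla\psi(x')|\le C_2|\psi(x)|$$
*for all $x\in Q$ outside a set of volume at most $\theta L^d$.*

*Proof.* Constants in this proof may depend on $A$, $M_0$ and $\theta$. First let $\phi$ be a nonzero univariate polynomial of degree at most $2AL$, with roots $z_j$. Since $\log|1+z|\le\operatorname{Re}z+|z|^2/2$, for real $|w|\le M_0$ we have
$$\log\Big|\frac{\phi(x+w)}{\phi(x)}\Big|\le M_0\Big|\frac{\phi'(x)}{\phi(x)}\Big|+\frac{M_0^2}2\sum_j|x-z_j|^{-2}.$$
Remove the points within distance $u$ of some $\operatorname{Re}z_j$, a set of length at most $4ALu$. On the rest of the line, the last sum has integral at most $4AL/u$.

Now apply Markov's inequality and (F3). Outside a set whose length is an arbitrarily small fixed multiple of $L$, both $|\phi'(x)|$ and $\sup_{|w|\le M_0}|\phi(x+w)|$ are at most $C|\phi(x)|$. This also holds trivially for $\phi\equiv0$.

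In $d$ dimensions, put
$$\Psi_0=\sum_{|a|\le d+1}(\partial^a\psi)^2,\qquad\Psi_l(x)=\int_{-M_0}^{M_0}\Psi_{l-1}(x+we_l)\,dw.$$
Apply the univariate statement along coordinate lines to the finitely many polynomials $\partial^a\psi$ and $\Psi_l$. Outside a set of volume at most $\theta L^d$, we obtain $\Psi_0\le C\psi^2$ and $\Psi_l\le C\Psi_{l-1}$ for all $l$.

Finally, $\Psi_d(x)$ is the squared $H^{d+1}$ norm of $\psi$ on $x+[-M_0,M_0]^d$. The Sobolev embedding gives the claim. $\square$

We next convert neighborhoods of noisy observations into excess risk. In the original coordinates, let
$$A_\kappa^y=\{p_{-y}\ge\kappa,\ p_y-p_{-y}\ge\kappa\},\qquad y=\pm1.$$
Let $G_\kappa$ consist of the points $x\in A_\kappa^y$, for either $y$, such that $A_\kappa^y$ fills at least half of $B(x,u)$ for all $u\le\kappa$. By Assumption 2 and the Lebesgue density theorem, $G_\kappa$ increases to $\mathcal N$, up to a null set, as $\kappa\downarrow0$.

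Call observation $i$ *$\kappa$-noisy* if $X_i\in G_\kappa$ and $Y_i\ne f^*(X_i)$. Suppose that at least $c_1n$ such observations have disjoint balls $B(x_i,r_0)$ on which $y_if>0$. If $r_0/k\le\kappa$, then
$$R(\hat f)-R^*=\int|p_1-p_{-1}|\,\mathbb 1\{\operatorname{sign}\hat f\ne f^*\}\ge\tfrac12c_1\kappa\,|B(0,r_0)|. \tag{11}$$

For almost every $x\in G_\kappa$, the probability that no $\kappa$-noisy input lies within distance $M_0$ of $kx$ has upper limit at most $\exp(-\kappa|B(0,M_0)|)$. Choose $\kappa$ small and then $M_0$ large. By Fatou's lemma and Markov's inequality, the following event has probability at least $1-\zeta/2$ for large $n$: the points of $\mathcal N$ with no such neighbor have $P_X$-measure at most $\delta/8$. We work on its intersection with $\Omega$.

Suppose that (2) fails for a small $c$. For every $u>0$,
$$P(f^*(X)\hat f(X)<0)\le P(|2\eta(X)-1|\le u)+c/u.$$
By Assumption 2, we can make this at most $\delta/2$. It remains to rule out that $\mathcal N\cap\{|\hat f|<1\}$ has probability greater than $\delta/2$.

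Suppose it does. On each regular cube, take the polynomial $\psi$ of Lemma 4(a), and apply Lemma 5 with $M_0+1$ and a small $\theta$. From the rescaled set $\mathcal N\cap\{|\hat f|<1\}$, remove the irregular cubes, the exceptional sets of Lemma 5, and the points with no $\kappa$-noisy neighbor.

For large $L$, what remains has probability at least $\delta/4$, hence volume at least $\delta n/4B$. It therefore contains at least $2c_1n$ points at mutual distance at least $2M_0+2$, where $c_1>0$ is independent of $n$, $T$ and $c$. Choose a $\kappa$-noisy neighbor for each. These neighbors are at least two apart. If $c\le c_1$, at least $c_1n$ of them satisfy $y_if(x_i)\ge t$.

Take $L$ so large that $L\ge M_0+1$ and $e^{-L}\le t/4$. At a selected point $x$ we have $|\psi(x)|\le2$. So $|\nabla\psi|\le2C_2$ on the unit ball about its neighbor $x_i$, and this ball lies in $3Q$. If $y_if(x_i)\ge t$, then $y_i\psi(x_i)\ge3t/4$. Hence $y_if>0$ on $B(x_i,r_0)$, where $r_0=\min(1/2,\,t/8C_2)$.

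By (11), the excess risk is at least a positive constant independent of $c$. This is a contradiction for small $c$. $\square$

### Proof of Theorem 5

Since $R^*>0$, we can fix $\kappa$ so that an observation is $\kappa$-noisy with some probability $4c_1>0$. With probability tending to one, there are at least $3c_1n$ such observations.

Work also on $\Omega$, and let constants depend on $T_0$, $t$ and $\zeta$. By (6), at most $c_1n$ inputs have $W(x_i)>\Lambda:=C_\zeta/c_1$. If $\hat R_t(\hat f)\ge c_1$, there is nothing to prove. Otherwise, at least $c_1n$ of the $\kappa$-noisy observations satisfy $W(x_i)\le\Lambda$ and $y_if(x_i)\ge t$.

Fix one of them. Since $b_i\le\Lambda$, every other input is at distance at least $\sigma=e^{-\Lambda}$ from $x_i$. Lemma 3 gives $\alpha_l\le C\exp(|x_l-x_i|^{1/4})$. For $x\in B(x_i,\sigma/4)$ and $l\ne i$,
$$K(x-x_l)\le e^{-\sigma^2/8T^2}\,e^{-|x_l-x_i|^2/8T_0^2}.$$
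By (5), $\sum_{l\ne i}\alpha_lK(x-x_l)\le Ce^{-\sigma^2/8T^2}$ on this ball. Evaluating at $x_i$ shows that $\alpha_i\ge t-Ce^{-\sigma^2/8T^2}$. Throughout the ball,
$$y_if(x)\ge\alpha_ie^{-\sigma^2/32T^2}-Ce^{-\sigma^2/8T^2}.$$
This is positive when $T$ is below some constant $T_1>0$.

For $T_1\le T\le T_0$, the same coefficient bound and (5) give $|\nabla f|\le C$ on $B(x_i,1)$. In both cases, $y_if>0$ on a ball about $x_i$ of constant radius $r_0\le\sigma/4$. These balls are disjoint, so (11) completes the proof. $\square$

### Proof of Theorem 1

Take $\delta$ from Theorem 3 with $\varepsilon=R^*/2$, and put $\delta_1=\delta/5$. Let $s=-f^*$ on $\mathcal N$ and $s=f^*$ elsewhere. Polynomials are dense in $L^2(P_X)$. Approximating $2s$ therefore gives a polynomial $q$ with
$$P(s(X)q(X)<1)\le\delta_1.$$
With probability tending to one, at most $2\delta_1n$ inputs satisfy $s(X_i)q(X_i)<1$.

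Apply Theorem 3 to $q$ and Theorem 4 to $\delta_1$, and let $T_0$ be the larger of their thresholds. Apply Theorem 5 to this $T_0$. Use failure probability $\zeta/4$ in each. Choose $c$ smaller than $R^*/2$, $\delta_1/2$, and the constants in Theorems 4 and 5.

Finally, apply Theorem 2 with $u=\delta_1n$ and
$$\mathcal D=\{(x,y):x\in\mathcal N,\ y=f^*(x)\}.$$
Since $\#\Gamma_n\le e^{\delta_1n/2}$, its conclusion holds throughout $\Gamma_n$ except with probability $e\sqrt n\,e^{-\delta_1n/2}$. For all large $n$, independently of $\Gamma_n$, these events hold together with probability at least $1-\zeta$.

Suppose that (2) fails for some pair in $\Gamma_n$. By Theorem 5, $n^{1/d}\gamma>T_0$. By Theorems 4 and 2, at most $3\delta_1n$ support vectors lie in $\mathcal D$. Almost surely, every observation outside $\mathcal D$ has $Y_i=s(X_i)$. Therefore
$$\#\{i:\alpha_i>0,\ Y_iq(X_i)<1\}\le3\delta_1n+2\delta_1n=\delta n.$$
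Theorem 3 now gives $\hat R_t(\hat f)\ge R^*/2>c$, contradicting the failure of (2).

For the last assertion, take $t=1$, $\zeta=1/2$ and $\Gamma_n=\{(\gamma,\infty)\}$. Then $\mathbb E\,R(\hat f)-R^*\ge c/2$ for all $n\ge n_0$ and all $\gamma>0$. $\square$
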